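# Characterizing the ordering cones for which epi-closedness suffices in the Moreau-Rockafellar formulae

Claude

*Autonomous unpublished manuscript*

Let $Y$ be a Banach space or, more generally, a sequentially complete locally convex space that is a countable union of bounded sets, ordered by a closed convex cone $C$. We prove that all $C$-convex $C$-epi-closed functions with closed bounded domains in sequentially complete locally convex spaces are star $C$-lower semicontinuous if and only if two conditions hold. The weak\* dense convex subsets of the dual cone must be strongly dense in it, and the positive functionals must tend to zero along sequences that decrease to zero. The same conditions characterize the validity of the generalized Moreau-Rockafellar formulae for all such inner functions. A sequential variant settles the case of arbitrary closed domains in Fréchet spaces. It follows that a separable Banach space carries a normal cone with this property exactly when its dual is separable, while among the Banach lattices only the reflexive ones have it. We also show that it fails in every non-normable Fréchet space with a normal generating cone.

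Keywords: cone-convex functions, closed graph theorem, star lower semicontinuity, Moreau-Rockafellar formulae, regularity conditions

AMS Subject Classification: 90C25; 46A30; 46B40; 49N15

## 1. Introduction

Boţ, Grad and Wanka obtained in [6] two Moreau-Rockafellar formulae for the conjugate of $f+g\circ h$, and two closedness conditions characterizing stable strong duality. Their proofs need $h$ to be star $C$-lower semicontinuous, whereas in [5] it is only $C$-epi-closed. The function that separates the two notions in [6, Example 6.1] has a non-closed domain. Is this the only possible obstruction? A positive answer is a closed graph theorem for convex domains that may have no interior points, and it depends on the ordered image space $(Y,C)$.

Our aim is to determine exactly when the answer is positive. We assume that $Y$ is sequentially complete and a countable union of bounded sets, which covers Banach spaces and their weak\* duals. The cone is only closed and convex. For closed bounded domains in sequentially complete spaces, the answer is positive if and only if $C$ satisfies a density condition $(DC)$ and a monotone convergence condition $(MC)$. These conditions are also necessary and sufficient for each formula of [6] to hold for all such $h$ (Theorem 3.6). Theorem 3.7 is the counterpart for arbitrary closed domains in Fréchet spaces.

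Neither reflexivity of $Y$ nor normality of $C$ is necessary, and the geometry of the cone matters. For instance, the answer is negative for $c_0$ with its usual order, but positive for the isomorphic space $c_0\times\mathbb R$ ordered by the epigraph of the norm. Such special cases are treated in Section 4, and Fréchet image spaces in Section 5.

The closest earlier results we know concern interior points or finite dimensions. In Fréchet spaces the Robinson-Ursescu theorem [12, 14] yields the continuity of the scalarizations of $h$ on the algebraic interior of its domain; see also [4]. In finite dimensions the multipliers in the relative interior of $C^*$ give lower semicontinuous scalarizations ([11, Corollary 7.4], see also [8]). For set-valued functions it is known that closedness of the graph need not pass to the scalarizations [10]. Like the classical closed graph theorems, ours uses Baire's theorem. We apply it on an auxiliary simplex mapped into the domain of $h$.

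## 2. Preliminaries

All spaces are real, separated and locally convex. Duals carry the weak\* topology unless otherwise stated. The *strong* topology of $Y^*$ is that of uniform convergence on bounded sets, so it is the norm topology when $Y$ is a Banach space. By $Y^{**}$ we mean the dual of the strong dual.

Let $C\subseteq Y$ be a nonempty closed convex cone, $C^*$ its dual cone and $\le_C$ the induced preorder. The cone is *generating* if $Y=C-C$. It is *normal* if the topology is generated by seminorms $p$ with $p(y)\le p(y')$ whenever $0\le_C y\le_C y'$. For a normal cone the order intervals are bounded and $Y^*=C^*-C^*$ (see [2, 13]).

We keep the conventions of [6]. Thus $Y^\bullet=Y\cup\{\infty_Y\}$, and $h:X\to Y^\bullet$ is *proper* if $\operatorname{dom}(h)=h^{-1}(Y)$ is nonempty. It is *$C$-convex*, respectively *$C$-epi-closed*, if
$$\operatorname{epi}_C(h)=\{(x,y)\in\operatorname{dom}(h)\times Y: h(x)\le_C y\}$$
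is convex, respectively closed. For $\lambda\in C^*$ the function $(\lambda h)$ equals $\langle\lambda,h(\cdot)\rangle$ on $\operatorname{dom}(h)$ and $+\infty$ elsewhere. If all these functions are lower semicontinuous, $h$ is *star $C$-lower semicontinuous*. Such a function is $C$-epi-closed, and the choice $\lambda=0$ shows that its domain is closed.

We say that $(Y,C)$ has the *closed epigraph property* if, for every sequentially complete space $X$, each proper $C$-convex $C$-epi-closed function $h:X\to Y^\bullet$ with closed bounded domain is star $C$-lower semicontinuous.

A *feasible triple* $(f,g,h)$ consists of proper convex lower semicontinuous functions $f$ on $X$ and $g$ on $Y$, and a proper $C$-convex function $h$. It is required that $g$ be $C$-increasing, with $g(\infty_Y)=+\infty$, and that $(h(\operatorname{dom}(f))+C)\cap\operatorname{dom}(g)\ne\emptyset$. Put
$$\eta_1(x^*)=\inf_{\lambda\in C^*}\{g^*(\lambda)+(f+(\lambda h))^*(x^*)\},$$
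$$\eta_2(x^*)=\inf_{\lambda\in C^*,\,z^*\in X^*}\{g^*(\lambda)+f^*(z^*)+(\lambda h)^*(x^*-z^*)\}.$$
For $k=1,2$ we consider the statements

$(MR_k)\qquad (f+g\circ h)^*=\operatorname{cl}(\eta_k)$,

$(SD_k)\qquad (f+g\circ h)^*=\eta_k$, and the infimum defining $\eta_k$ is always attained,

and the regularity conditions

$(RC_1)\qquad \bigcup_{\lambda\in\operatorname{dom}(g^*)}\big((0,g^*(\lambda))+\operatorname{epi}((f+(\lambda h))^*)\big)$ is closed,

$(RC_2)\qquad \operatorname{epi}(f^*)+\bigcup_{\lambda\in\operatorname{dom}(g^*)}\big((0,g^*(\lambda))+\operatorname{epi}((\lambda h)^*)\big)$ is closed.

**Theorem 2.1:** ([6, Theorems 3.1, 3.3, 3.5 and 3.7]) *Let $(f,g,h)$ be a feasible triple with $h$ star $C$-lower semicontinuous. For $k=1,2$, $(MR_k)$ holds and $(SD_k)$ is equivalent to $(RC_k)$.*

We write $u_i\downarrow0$ if $(u_i)$ is a decreasing net in $C$ all of whose lower bounds lie in $-C$. Our two conditions on the cone are the following.

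$(DC)\qquad$ Every convex weak\* dense subset of $C^*$ is strongly dense in $C^*$.

$(MC)\qquad$ For every sequence $u_n\downarrow0$ and every $\lambda\in C^*$ one has $\langle\lambda,u_n\rangle\to0$.

The second one is a weak sequential form of the Daniell property (cf. [4]). To express the first one in $Y$, we attach to a bounded net $(y_i)_{i\in I}$ the convex sets
$$K_i=\operatorname{cl}\big(\operatorname{co}(\{0\}\cup\{y_j:j\ge i\})+C\big),\qquad \Lambda=\{\lambda\in C^*:\liminf_i\langle\lambda,y_i\rangle>-1\}.$$
We call a net *critical* if it is bounded, $\bigcap_iK_i=C$, and $\liminf_i\langle\lambda_0,y_i\rangle<0$ for some $\lambda_0\in C^*$.

**Lemma 2.2:** *One has $\bigcap_iK_i=C$ if and only if $\Lambda$ is weak\* dense in $C^*$.*

**Proof:** For $A\subseteq Y$ let $A^\circ=\{\lambda\in Y^*:\langle\lambda,y\rangle\ge-1\ \forall y\in A\}$, and use the same notation for subsets of $Y^*$. Then
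$$K_i^\circ=\{\lambda\in C^*:\langle\lambda,y_j\rangle\ge-1\ \forall j\ge i\},$$
so $\Lambda\subseteq\bigcup_iK_i^\circ\subseteq\operatorname{cl}(\Lambda)$. The bipolar theorem gives $\Lambda^\circ=\bigcap_iK_i$ and $\operatorname{cl}(\Lambda)=(\bigcap_iK_i)^\circ$. It remains to use $C^\circ=C^*$ and $(C^*)^\circ=C$. □

**Lemma 2.3:** *$(DC)$ holds if and only if there is no critical net. If $Y$ is a separable Banach space, it holds if and only if there is no critical sequence.*

**Proof:** For a critical net, $\Lambda$ is convex and weak\* dense in $C^*$. The function $\lambda\mapsto\liminf_i\langle\lambda,y_i\rangle$ is strongly continuous, because the net is bounded. Hence large multiples of $\lambda_0$ lie outside the strong closure of $\Lambda$, and $(DC)$ fails.

Conversely, let $L\subseteq C^*$ be convex and weak\* dense, but not strongly dense. We claim that there are $z\in Y^{**}$ and $\lambda_0\in C^*$ such that
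$$z(\lambda_0)=-1\quad\text{and}\quad\Lambda_z=\{\lambda\in C^*:z(\lambda)>-1\}\text{ is weak* dense in }C^*.\tag{1}$$
By separation there are $z\in Y^{**}$, $\lambda_0\in C^*$ and $\alpha\in\mathbb R$ with $z(\lambda_0)<\alpha\le z(\lambda)$ for all $\lambda\in L$. If $\alpha\le0$, a positive multiple of $z$ satisfies (1).

If $\alpha>0$, scaling $L$ shows that $\{\mu\in C^*:z(\mu)\ge M\}$ is weak\* dense in $C^*$ for every $M>0$. Replace $\lambda_0$ by any element of $L$, which is necessarily nonzero, and choose $y\in Y$ with $z(\lambda_0)+\langle\lambda_0,y\rangle=-1$. Each $\lambda\in C^*$ belongs, for $M>|\langle\lambda,y\rangle|$, to the closure of
$$\{\mu\in C^*:z(\mu)\ge M,\ \langle\mu,y\rangle>-M\}\subseteq\Lambda_{z+y}.$$
Thus $z+y$ satisfies (1).

By the bipolar theorem, a functional $z$ as in (1) is the pointwise limit on $Y^*$ of a bounded net in $Y$. For this net $\Lambda=\Lambda_z$, so it is critical.

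If $Y$ is a separable Banach space, the balls of $Y^*$ are weak\* compact and metrizable. Hence $\Lambda_z$ has a weak\* dense subset $\{\lambda_1,\lambda_2,\dots\}$. Goldstine's theorem provides $y_n\in Y$ with $\|y_n\|\le\|z\|$ and $|\langle\lambda_k,y_n\rangle-z(\lambda_k)|<1/n$ for $0\le k\le n$. The set $\Lambda$ of this sequence contains every $\lambda_k$ with $k\ge1$, so the sequence is critical. □

**Lemma 2.4:** *Let $u_i\downarrow0$ be a bounded net. Then $(-u_i)$ is critical unless $\langle\lambda,u_i\rangle\to0$ for all $\lambda\in C^*$. In particular, if $C$ is normal and there is no critical sequence, then $(MC)$ holds.*

**Proof:** For $y_i=-u_i$ one has $K_i=-u_i+C$. Therefore $y\in\bigcap_iK_i$ exactly when $-y$ is a lower bound of $(u_i)$, that is, when $y\in C$. If $C$ is normal, every decreasing sequence in $C$ is bounded. □

Finally, a set $D\subseteq X$ is *$\sigma$-convex* (bcs-complete in [15]) if $\sum_nt_nx_n$ converges to a point of $D$ whenever $(x_n)$ is a bounded sequence in $D$, $t_n\ge0$ and $\sum_nt_n=1$. Closed convex and open convex subsets of a sequentially complete space are $\sigma$-convex.

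## 3. The closed epigraph property and the Moreau-Rockafellar formulae

Throughout this section $Y$ is sequentially complete and is the union of a sequence $(B_m)$ of bounded sets. We begin with sufficiency. Up to Corollary 3.4, $h:X\to Y^\bullet$ is proper, $C$-convex and $C$-epi-closed, and $\lambda\in C^*$.

**Lemma 3.1:** *Let $(x_i)$ be a net in $\operatorname{dom}(h)$ that converges to $x\in\operatorname{dom}(h)$, with $(h(x_i))$ bounded. If there is no critical net, then $(\lambda h)(x)\le\liminf_i(\lambda h)(x_i)$. If $(x_i)$ is a sequence, it suffices that there be no critical sequence.*

**Proof:** It is enough to show that $\bigcap_iK_i\subseteq C$ for $y_i=h(x_i)-h(x)$. Take $y\in\bigcap_iK_i$, a convex neighbourhood $U$ of $x$ and a neighbourhood $W$ of $y$. Choose $i$ with $x_j\in U$ for $j\ge i$. The set $W$ contains a point $y'=\sum_{j\ge i}\theta_jy_j+c$, where the sum is finite, $\theta_j\ge0$, $\sum_j\theta_j\le1$ and $c\in C$. Then $x'=x+\sum_j\theta_j(x_j-x)$ lies in $U$, and $h(x')\le_Ch(x)+y'$. Thus $(x,h(x)+y)$ belongs to the closed set $\operatorname{epi}_C(h)$, which means that $y\in C$. □

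**Lemma 3.2:** *If $(MC)$ holds and $x,w\in\operatorname{dom}(h)$, then $(\lambda h)(x+(w-x)/n)\to(\lambda h)(x)$.*

**Proof:** The function
$$k(s)=h(x+s(w-x))-h(x)-s(h(w)-h(x))$$
is $C$-convex on $[0,1]$ and vanishes at both endpoints. For $0<s<s'<1$ it follows that $k(s)\le_C0$ and $k(s')\le_C\frac{1-s'}{1-s}k(s)$. Hence $u_n=-k(1/n)/(1-1/n)$, $n\ge2$, is a decreasing sequence in $C$. If $v$ is a lower bound of it, then
$$\Big(x+\tfrac1n(w-x),\ h(x)+\tfrac1n(h(w)-h(x))-\big(1-\tfrac1n\big)v\Big)\in\operatorname{epi}_C(h).$$
Passing to the limit gives $v\in-C$. So $u_n\downarrow0$, and $(MC)$ yields $\langle\lambda,k(1/n)\rangle\to0$. □

The main step is to remove the boundedness of the values of $h$ from Lemma 3.1.

**Theorem 3.3:** *Assume that $(MC)$ holds, that there is no critical net, and that $\operatorname{dom}(h)$ is $\sigma$-convex. Let $r\in\mathbb R$ and let $(x_i)_{i\in I}$ be a bounded net converging to $x\in\operatorname{dom}(h)$, with $(\lambda h)(x_i)\le r$ for all $i$. Then $(\lambda h)(x)\le r$. If $(x_i)$ is a sequence, "critical net" can be replaced by "critical sequence".*

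**Proof:** The set $\Delta=\{t\in\ell^1(I):t\ge0,\ \|t\|<1\}$ is an open subset of the complete metric space $\ell^1_+(I)$, so it is a Baire space. By $\sigma$-convexity we can define
$$\beta:\Delta\to\operatorname{dom}(h),\qquad\beta(t)=(1-\|t\|)x+\sum_it_ix_i .$$
This mapping is affine, and it is uniformly continuous because $(x_i)$ is bounded. The function $\varphi=(\lambda h)\circ\beta$ is finite and convex.

Let $E_m=\{t\in\Delta:h(\beta(t))\in B_m\}$ and $O_m=\operatorname{int}(\operatorname{cl}(E_m))$, both operations being taken in $\Delta$. By Baire's theorem, $O=\bigcup_mO_m$ is open and dense in $\Delta$. We fix $m$ with $O_m\ne\emptyset$ and show first that $\varphi\le r$ on $O_m$.

*Step 1: $\varphi$ is bounded above on $O_m$.* Each $t\in O_m$ is the limit of a sequence in $E_m$. By Lemma 3.1,
$$\varphi(t)\le M:=\sup_{y\in B_m}\langle\lambda,y\rangle<+\infty .$$

*Step 2: $\varphi$ is upper semicontinuous at every finitely supported $t\in O_m$.* Let $s^n\to t$ in $\Delta$ and $\theta\in(0,1)$. The points $t+(s^n-t)/\theta$ converge to $t$. Their coordinates outside the support of $t$ are nonnegative, and the finitely many remaining ones are eventually positive. So these points eventually lie in $O_m$, and then $\varphi(s^n)\le(1-\theta)\varphi(t)+\theta M$. Let $n\to\infty$ and afterwards $\theta\downarrow0$.

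*Step 3: $\varphi(t)\le r$ for every finitely supported $t\in O_m$.* Denote by $e_i$ the unit vectors. Choose $\rho\in(0,1-\|t\|)$ such that $t+\rho e_i\in O_m$ for all $i$, and put $\theta=\rho/(1-\|t\|)$. Then
$$\beta(t+\rho e_i)=\beta(t)+\rho(x_i-x)=(1-\theta)\beta(t)+\theta w_i,\tag{2}$$
where $w_i=\sum_jt_jx_j+(1-\|t\|)x_i$ is a finite convex combination of terms of the net. Therefore $\varphi(t+\rho e_i)\le(1-\theta)\varphi(t)+\theta r$. By Step 2 there are $s^{i,n}\in E_m$ with
$$\|s^{i,n}-t-\rho e_i\|<\tfrac1n,\qquad\varphi(s^{i,n})\le(1-\theta)\varphi(t)+\theta r+\tfrac1n .$$
By (2) and uniform continuity, $\beta(s^{i,n})\to\beta(t)$ along $I\times\mathbb N$. When $I=\mathbb N$ we use the sequence $(s^{n,n})$ instead. Lemma 3.1 gives $\varphi(t)\le(1-\theta)\varphi(t)+\theta r$, that is, $\varphi(t)\le r$.

*Step 4: $\varphi\le r$ on $O_m$.* Every $t\in O_m$ is the limit of a sequence of finitely supported points of $O_m$. By Steps 2 and 3 it is also the limit of points $s^n\in E_m$ with $\varphi(s^n)\le r+1/n$. Apply Lemma 3.1 again.

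*Step 5.* For each $n$, the mapping $t\mapsto t/n$ is a homeomorphism of $\Delta$ onto an open subset of $\Delta$. Hence $\{t\in\Delta:t/n\in O\}$ is open and dense. By Baire's theorem some $t$ belongs to all these sets. For $w=\beta(t)$ we obtain
$$(\lambda h)(x+(w-x)/n)=\varphi(t/n)\le r\qquad\forall n\in\mathbb N,$$
and Lemma 3.2 completes the proof. □

**Corollary 3.4:** *Let $(DC)$ and $(MC)$ hold and let $\operatorname{dom}(h)$ be closed. Then $h$ is star $C$-lower semicontinuous in each of the following cases:*

*(a) $X$ is sequentially complete and $\operatorname{dom}(h)$ is bounded;*

*(b) $X$ is a Fréchet space;*

*(c) $X$ is the dual of a Fréchet space, with the weak\* topology.*

*In case (b), $(DC)$ can be replaced by the absence of critical sequences.*

**Proof:** In all three cases $X$ is sequentially complete, so $\operatorname{dom}(h)$ is $\sigma$-convex. By Lemma 2.3 and Theorem 3.3, each sublevel set of $(\lambda h)$ contains the limits of its bounded convergent nets. This proves (a). For (b) only sequences are needed. For (c) use the Krein-Šmulian theorem [13]: a convex subset of the dual of a Fréchet space is weak\* closed if its intersections with the polars of the neighbourhoods of zero are weak\* closed. □

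We turn to necessity. The failure of either condition produces a function of the following kind.

**Proposition 3.5:** *Assume that $(MC)$ fails or that there is a critical net. Then there are a complete space $Z$, some $\lambda_0\in C^*$, and a proper $C$-convex $C$-epi-closed function $h:Z\times\mathbb R\to Y^\bullet$ with closed bounded domain in $Z\times[0,1]$, such that $\psi=(\lambda_0h)$ satisfies:*

*(a) $\psi(0,0)=0$, and $\psi>0$ at all other points;*

*(b) $\psi(0,1)=1$, and $\psi(z_j,1)\to0$ for some net $z_j\to0$.*

*If $(MC)$ fails or there is a critical sequence, one can moreover arrange that $Z=\ell^2$, that $\operatorname{dom}(h)$ is compact, and that*

*(c) $\psi(z,r)\ge\|z\|$ for all $(z,r)$.*

**Proof:** *First case: $(MC)$ fails.* After scaling the functional and passing to a subsequence, we have $u_n\downarrow0$ and $\lambda_0\in C^*$ with $1\le\langle\lambda_0,u_n\rangle\le1+2^{-n}$. Put $d_n=u_n-u_{n+1}\in C$ and $\kappa=1+\sum_nn\langle\lambda_0,d_n\rangle<+\infty$. On $[0,1]^2$ define
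$$k(t,r)=-ru_1+\sum_{n\ge1}(r-nt)^+d_n\quad\text{for }t>0,\qquad k(0,r)=0 .$$
The sum has only finitely many nonzero terms. The functions
$$k_N(t,r)=-ru_1+\sum_{n<N}(r-nt)^+d_n$$
are continuous and $C$-convex on $[0,1]^2$, and they increase with $N$. They agree with $k$ when $Nt\ge1$, while $k_N(0,r)=-ru_N$. Since $u_N\downarrow0$, it follows that $\operatorname{epi}_C(k)=\bigcap_N\operatorname{epi}_C(k_N)$, which is closed and convex.

Take $v\in Y$ with $\langle\lambda_0,v\rangle=1$. Let $h(t,r)=k(t,r)+(r+\kappa t)v$ on $[0,1]^2$, and $h=\infty_Y$ elsewhere. Then $\psi(0,r)=r$. From $r-nt\le(r-nt)^+\le r$ and $\sum_n\langle\lambda_0,d_n\rangle=\langle\lambda_0,u_1\rangle-1$ we get
$$t\le\psi(t,r)\le\kappa t\qquad\text{for }(t,r)\in(0,1]\times[0,1].$$
Identifying the $t$-axis isometrically with a line in $\ell^2$, we obtain (a), (b) and (c).

*Second case: there is a critical net $(y_i)_{i\in I}$.* By Lemma 2.2, the equality $\bigcap_iK_i=C$ is preserved when we pass to a subnet or multiply by bounded scalars tending to $1$. After scaling $\lambda_0$, we may thus assume that $-1/2\ge\langle\lambda_0,y_i\rangle\to-1$. Replace the net by
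$$(1-1/n)\,y_i/|\langle\lambda_0,y_i\rangle|,\qquad(i,n)\in I\times\mathbb N,$$
taking $n=i$ in the case of a sequence. We obtain a critical net $(y_j)_{j\in J}$ with $0<\varepsilon_j:=1+\langle\lambda_0,y_j\rangle\to0$. Moreover, every finite subset of $J$ is disjoint from some tail.

Let $Z$ consist of the $t\in\mathbb R^J$ for which all the seminorms
$$p_i(t)=\sum_{j\not\ge i}|t_j|,\qquad i\in J,$$
are finite. With these seminorms $Z$ is separated and complete, the coordinates are continuous, and $e_j\to0$. The set
$$D=\Big\{(t,r)\in Z\times\mathbb R:t\ge0,\ \sum_jt_j\le r\le1\Big\}$$
is closed, bounded and convex. Take $v\in Y$ with $\langle\lambda_0,v\rangle=1$. Let $h(t,r)=\sum_jt_jy_j+rv$ on $D$, and $h=\infty_Y$ elsewhere. The series converges because $Y$ is sequentially complete, and $h$ is affine on $D$.

To prove that $h$ is $C$-epi-closed, let $(t^\alpha,r^\alpha,w^\alpha)\in\operatorname{epi}_C(h)$ converge to $(t,r,w)$. Then $(t,r)\in D$. For each $i\in J$,
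$$w^\alpha-r^\alpha v-\sum_{j\not\ge i}t^\alpha_jy_j\in\sum_{j\ge i}t_j^\alpha y_j+C\subseteq K_i .$$
As $p_i(t^\alpha-t)\to0$, we get $w-h(t,r)+\sum_{j\ge i}t_jy_j\in K_i$. The last sum tends to $0$ along $J$, and the closed sets $K_i$ decrease. Hence $w-h(t,r)\in\bigcap_iK_i=C$.

On $D$ one has
$$\psi(t,r)=\Big(r-\sum_jt_j\Big)+\sum_j\varepsilon_jt_j .$$
This gives (a), and also (b) with $z_j=e_j$.

If $J=\mathbb N$, then $Z=\mathbb R^{\mathbb N}$ and $D$ is compact. The mapping $(t,r)\mapsto((\varepsilon_nt_n)_n,r)$ is an affine homeomorphism of $D$ onto a compact subset of $\ell^2\times\mathbb R$. Transporting $h$ by this mapping preserves its properties and yields (c). □

**Theorem 3.6:** *Consider the feasible triples $(f,g,h)$ in which $X$ is sequentially complete and $h$ is $C$-epi-closed with closed bounded domain. The following statements are equivalent:*

*(i) $(DC)$ and $(MC)$ hold;*

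*(ii) $(Y,C)$ has the closed epigraph property;*

*(iii) $(MR_1)$ holds for all these triples;*

*(iv) $(MR_2)$ holds for all these triples;*

*(v) $(RC_2)$ implies $(SD_2)$ for all these triples.*

**Proof:** Corollary 3.4 shows that (i) implies (ii), and by Theorem 2.1, (ii) implies (iii), (iv) and (v).

Suppose that (i) fails. By Lemma 2.3 we may take $h$ as in Proposition 3.5. It violates (ii) because of (b). Properties (a) and (b) give
$$((s\lambda_0)h)^*(z^*,b)\ge b^+\qquad\forall s\ge0\quad\forall(z^*,b)\in Z^*\times\mathbb R.\tag{3}$$
Choose
$$f=0,\qquad g=\delta_{\{y\in Y:\langle\lambda_0,y\rangle\le0\}}.\tag{4}$$
This triple is feasible and $g^*=\delta_{\mathbb R_+\lambda_0}$. By (a), $f+g\circ h=\delta_{\{(0,0)\}}$, whose conjugate is $0$. By (3), $\eta_1=\eta_2$ is bounded below by the continuous function $(z^*,b)\mapsto b^+$. So (iii) and (iv) fail.

Finally, choose $f=\delta_{\{(0,1)\}}$ and $g=\lambda_0$. Then $f^*(z^*,b)=b$ is linear, $\psi^*\ge f^*$ by (3), and $\psi^*(0,0)=0$. Consequently $\eta_2=f^*$, and the set in $(RC_2)$ is the closed set $\operatorname{epi}(f^*)$. But $(f+g\circ h)^*=f^*-1$, so (v) fails. □

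**Theorem 3.7:** *Consider the feasible triples $(f,g,h)$ in which $X$ is a Fréchet space and $h$ is $C$-epi-closed with closed domain. For each $k\in\{1,2\}$ the following statements are equivalent:*

*(i) $(MC)$ holds and there is no critical sequence;*

*(ii) every proper $C$-convex $C$-epi-closed function with closed domain in a Fréchet space is star $C$-lower semicontinuous;*

*(iii) $(MR_k)$ holds for all these triples;*

*(iv) $(RC_k)$ implies $(SD_k)$ for all these triples.*

*If (i) fails, then (ii), (iii) and (iv) fail already for $X=\ell^2$ and $\operatorname{dom}(h)$ compact. If $Y$ is a separable Banach space, all four statements are equivalent to the closed epigraph property.*

**Proof:** By Corollary 3.4 and Theorem 2.1, (i) implies the other statements.

If (i) fails, take $h$ on $\ell^2\times\mathbb R\cong\ell^2$ as in the last part of Proposition 3.5, and $f,g$ as in (4). We have seen that (ii), $(MR_k)$ and $(SD_k)$ fail. By (c), equality holds in (3) whenever $s\ge\|z^*\|$. Hence the sets in $(RC_1)$ and $(RC_2)$ are both equal to $\{(z^*,b,\rho):\rho\ge b^+\}$, which is closed. Thus (iv) fails.

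The last assertion follows from Lemma 2.3 and Theorem 3.6. □

## 4. Special cases

We now apply the characterization to some classes of ordered spaces. By Lemmas 2.3 and 2.4, only $(DC)$ has to be checked when the cone is normal.

### 4.1. *Reflexive spaces and weak\* duals*

If $Y^{**}=Y$, a convex subset of $Y^*$ has the same weak\* and strong closure. Then $(DC)$ is automatic, and we obtain the following statement.

**Corollary 4.1:** *Let $Y$ be a reflexive Banach space, or the dual of a Banach space with the weak\* topology. Then $(Y,C)$ has the closed epigraph property if and only if $(MC)$ holds.*

By Lemma 2.4, $(MC)$ holds in these spaces when the order intervals are bounded. Examples are $L^\infty[0,1]$ and the measures on a compact space, with their weak\* topologies and usual orders. For non-normal cones both outcomes occur.

**Example 4.2** The Hilbert space $H^1(0,1)$ with the pointwise order does not have the closed epigraph property. Indeed, $u_n(s)=(1-ns)^+$ satisfies $u_n\downarrow0$, while the positive functional $u\mapsto u(0)$ equals $1$ on every $u_n$.

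**Example 4.3** Let $E$ be a reflexive Banach space and $T$ an injective continuous linear operator from $E$ into a Banach space, with non-closed range. In $Y=E\times\mathbb R$ take $C=\{(y,r):\|Ty\|\le r\}$. This cone is not normal, since $0\le_C(y,\|Ty\|)\le_C(0,2\|Ty\|)$ and $T$ is not bounded below.

Let $u_n=(y_n,r_n)\downarrow0$ and $\rho=\lim_nr_n$. For $m\ge n$,
$$\|T(y_m-y_n)\|\le r_n-r_m\le r_m-(2\rho-r_n).$$
So $(y_n,2\rho-r_n)$ is a lower bound of the sequence. It follows that $2\rho\le r_n$ for all $n$, whence $\rho=0$. Now $0\le_Cu_n\le_C(0,2r_n)$ gives $(MC)$. Thus $(Y,C)$ has the closed epigraph property.

### 4.2. *Epigraphs of norms*

**Proposition 4.4:** *Let $E$ be a Banach space such that the weak\* and norm topologies agree on the unit sphere of $E^*$. Then $E\times\mathbb R$, ordered by $C=\{(y,r):\|y\|\le r\}$, has the closed epigraph property.*

**Proof:** We may assume that $E\ne\{0\}$. The cone is normal and $C^*=\{(\mu,s):\|\mu\|\le s\}$. Let $L$ be convex and weak\* dense in $C^*$, and let $\|\mu\|=s>0$. Take a net $(\mu_i,s_i)$ in $L$ converging weak\* to $(\mu,s)$. Then
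$$\|\mu\|\le\liminf_i\|\mu_i\|\le\limsup_i\|\mu_i\|\le s=\|\mu\|,$$
so $\mu_i\to\mu$ in norm. The norm closure of $L$ therefore contains the closed convex hull of all such points $(\mu,s)$, which is $C^*$. Thus $(DC)$ holds. □

The hypothesis is fulfilled by $E=c_0$, and by the compact operators on $\ell^2$ with the operator norm (see [3]). The next result describes how the choice of the cone interacts with the structure of the space.

**Theorem 4.5:** *Let $Y\ne\{0\}$ be a Banach space.*

*(a) All closed convex cones in $Y$ give the closed epigraph property if and only if $Y$ is finite dimensional.*

*(b) All normal ones give it if and only if $Y$ is reflexive.*

*(c) If $Y$ is separable, some normal one gives it if and only if $Y^*$ is norm separable. The cone can then be chosen with nonempty interior.*

**Proof:** (a) In finite dimensions $(DC)$ holds. Given $u_n\downarrow0$, project the sequence onto a complement of $C\cap(-C)$. This changes neither the order relations nor the values of the functionals in $C^*$. The projected sequence lies in an order interval of a closed pointed cone, so it is bounded, and Lemma 2.4 yields $(MC)$.

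If $Y$ is infinite dimensional, take a biorthogonal system $(u_n,\mu_n)_{n\ge1}$ with $\|\mu_n\|\le2^{-n}$. Put $\lambda_k=\mu_1+\dots+\mu_k$ and $C=\{y:\langle\lambda_k,y\rangle\ge0\ \forall k\}$. Since $\langle\lambda_k,u_n\rangle$ equals $1$ for $n\le k$ and $0$ otherwise, $u_n\downarrow0$. But $\lim_k\lambda_k\in C^*$ equals $1$ on every $u_n$, so $(MC)$ fails.

(b) Sufficiency follows from Corollary 4.1 and Lemma 2.4. If $z\in Y^{**}\setminus Y$, its kernel is weak\* dense and norm closed in $Y^*$. Hence $C=\{0\}$ violates $(DC)$.

(c) The cone $C^*$ has a countable weak\* dense subset. If $(DC)$ holds, the convex hull of this subset is norm dense in $C^*$. For a normal cone it follows that $Y^*=C^*-C^*$ is norm separable.

Conversely, write $Y=E\times\mathbb R$ with $E^*$ norm separable. By the Kadec-Klee renorming theorem [7, Chapter II], $E$ has an equivalent norm for which the weak\* and norm topologies agree on the dual unit sphere. Apply Proposition 4.4. □

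### 4.3. *Banach lattices*

**Theorem 4.6:** *A Banach lattice, ordered by its positive cone, has the closed epigraph property if and only if it is reflexive.*

**Proof:** Sufficiency is contained in Theorem 4.5(b). Assume that $(DC)$ holds. By Lemma 2.4, every net $u_i\downarrow0$ converges weakly to $0$, and hence in norm by Dini's theorem. Thus the norm is order continuous and every band is a projection band.

Suppose that $Y$ is not reflexive. By Lozanovskii's theorem [1, Chapter 4], it contains a disjoint positive sequence $(u_n)$ equivalent to the unit vector basis of $\ell^1$ or of $c_0$. Let $P_n$ and $Q_n$ be the projections onto the bands generated by $u_n$ and by $\{u_k:k\ge n\}$, respectively. The ranges of the $Q_n$ have trivial intersection, so order continuity gives $\|Q_ny\|\to0$ for every $y$.

In the $\ell^1$ case take $y_n=-u_n$. For $\lambda\in C^*$, the functionals $\lambda\circ(\mathrm{id}_Y-Q_k)$ lie in $\Lambda$ and converge weak\* to $\lambda$. Moreover, some $\nu\in Y^*$ equals $1$ on every $u_n$, so $\langle|\nu|,y_n\rangle\le-1$. Hence $(y_n)$ is critical.

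In the $c_0$ case take the bounded sequence $y_n=u_2+\dots+u_n-u_1$. Choose a bounded sequence $(\nu_n)$ in $Y^*$ with $\langle\nu_n,u_n\rangle=1$, and put $\mu_n=|\nu_n|\circ P_n$. Then $\mu_n\to0$ weak\*, $\langle\mu_n,u_n\rangle\ge1$, and $\langle\mu_n,u_k\rangle=0$ for $k\ne n$. For $\lambda\in C^*$ and $n\ge k\ge2$,
$$\big\langle\lambda+\langle\lambda,u_1\rangle\mu_k,\ y_n\big\rangle\ge0 .$$
So $\Lambda$ is weak\* dense in $C^*$. Since $\langle\mu_1,y_n\rangle\le-1$, the sequence is again critical.

Both cases contradict Lemma 2.3. □

## 5. Fréchet image spaces and infinitely many functions

Suprema of infinitely many functions are treated in [6, Section 5] by means of $Y=\mathbb R^T$ and $C=\mathbb R^T_+$. This cone is normal and $Y^{**}=Y$, so $(DC)$ and $(MC)$ hold. For infinite $T$, however, $Y$ is not a countable union of bounded sets. We show that this hypothesis of Section 3 cannot be omitted.

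**Theorem 5.1:** *Let $Y$ be a Fréchet space and let $C$ be normal and generating. Then $(Y,C)$ has the closed epigraph property if and only if $Y$ is normable and $(DC)$ holds.*

**Proof:** For normable $Y$ the claim follows from Theorem 3.6 and Lemma 2.4. Suppose that $Y$ is not normable.

Take an increasing sequence $(p_k)$ of monotone seminorms generating the topology, and $\lambda_0\in C^*\setminus\{0\}$. We may assume that $|\langle\lambda_0,\cdot\rangle|\le p_1$. Since $C$ is closed and generating, $(U\cap C)-(U\cap C)$ is a neighbourhood of zero for every neighbourhood $U$ of zero (see [2, Chapter 2]). As $Y$ has no bounded neighbourhood of zero, no set $U\cap C$ is bounded. For each $k$ there are therefore an index $m(k)$ and elements $c_{k,N}\in C$, $N\ge1$, with
$$p_k(c_{k,N})\le2^{-k-N},\qquad p_{m(k)}(c_{k,N})\ge N .$$

In $X=\mathbb R^{\mathbb N}$ consider the compact convex set $D=\{t\ge0:\sum_nt_n\le1\}$. For $t\in D$ put $\tau_N(t)=\sum_{n\ge N}t_n$ and
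$$q(t)=\sum_{k,N\ge1}\big(\tau_N(t)-\tfrac1k\big)^+c_{k,N}.$$
For fixed $k$ only finitely many terms are nonzero, and $p_j(c_{k,N})\le2^{-k-N}$ for $k\ge j$. So the series converges absolutely.

Choose $v\in Y$ with $\langle\lambda_0,v\rangle=2$. Let $h(t)=q(t)-\tau_1(t)v$ on $D$, and $h=\infty_Y$ elsewhere. This function is $C$-convex. It is not star $C$-lower semicontinuous, because $e_n\to0$, $(\lambda_0h)(0)=0$ and $(\lambda_0h)(e_n)\le1-2$.

It remains to prove that $h$ is $C$-epi-closed. Let $(t^j,y^j)\in\operatorname{epi}_C(h)$ be a sequence converging to $(t,y)$. For all $j,k,N$,
$$0\le_C\big(\tau_N(t^j)-\tfrac1k\big)^+c_{k,N}\le_Cy^j+\tau_1(t^j)v .$$
The right-hand sides form a bounded sequence. Applying $p_{m(k)}$, we find constants $M_k$ with
$$\tau_N(t^j)\le\frac1k+\frac{M_k}{N}\qquad\forall j,k,N.$$
Thus $\sup_j\tau_N(t^j)\to0$ as $N\to\infty$, and consequently $t^j\to t$ in $\ell^1$. For every finite partial sum $q_F$ of $q$ we may now pass to the limit in $q_F(t^j)-\tau_1(t^j)v\le_Cy^j$. Letting $F$ increase gives $h(t)\le_Cy$. □

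**Remark 1:** The theorem applies to $(\mathbb R^{\mathbb N},\mathbb R^{\mathbb N}_+)$. Adding zero coordinates shows that $(\mathbb R^T,\mathbb R_+^T)$ has the closed epigraph property only when $T$ is finite.

## 6. Discussion and an open problem

For feasible triples with $h$ merely $C$-epi-closed, $(SD_1)$ is characterized in [5] by a condition denoted $(RC_1')$ in [6]. It requires the set
$$\{0\}\times\operatorname{epi}(g^*)+\bigcup_{\lambda\in C^*}\big\{(x^*,-\lambda,r):(x^*,r)\in\operatorname{epi}((f+(\lambda h))^*)\big\}$$
and its closure to have the same intersection with $X^*\times\{0\}\times\mathbb R$. Section 6 of [6] weighs the weaker hypothesis on $h$ against the weaker condition $(RC_1)$, and conjectures that the two conditions can differ.

For $Y$ as in Section 3 and closed domains in Fréchet spaces, Theorem 3.7 tells exactly when they do. If $(MC)$ holds and there is no critical sequence, the two hypotheses on $h$ coincide, and so do $(RC_1)$ and $(RC_1')$. For every other cone there is a triple on $\ell^2$, with $\operatorname{dom}(h)$ compact, that satisfies $(RC_1)$ but not $(RC_1')$.

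The next example shows that some completeness of the domain is needed, even for $Y=\mathbb R^2$.

**Example 6.1** Let $X$ be the space of finitely supported sequences with the $\ell^2$ norm, $C=\mathbb R^2_+$ and $h(x)=(\sum_nx_n,\sum_nn|x_n|)$. The second component is lower semicontinuous, and the first one is continuous on the sublevel sets of the second. So $h$ is $C$-convex and $C$-epi-closed, with domain $X$. Its first component is a discontinuous linear functional, hence not lower semicontinuous.

The separability assumption at the end of Theorem 3.7 cannot be dropped either.

**Example 6.2** Let $Y$ be the Banach lattice of continuous functions on $\Omega=\beta\mathbb N\setminus\mathbb N$. By Theorem 4.6 it does not have the closed epigraph property. We show that it nevertheless has no critical sequence.

Let $\|y_n\|\le M$ and $\liminf_n\langle\lambda_0,y_n\rangle<0$ for some $\lambda_0\in C^*$. By Fatou's lemma there are $\omega\in\Omega$ and $\delta>0$ with $y_n(\omega)\le-\delta$ for infinitely many $n$. Every nonempty $G_\delta$ subset of $\Omega$ has nonempty interior [9], so there is a nonempty open set $U$ on which each $y_n$ equals $y_n(\omega)$. Take a continuous $\chi:\Omega\to[0,1]$ that vanishes outside $U$ and attains the value $1$. Then $y=M(1-\chi)-\delta\chi$ dominates infinitely many $y_n$, so $y\in\bigcap_nK_n$, although $y\notin C$.

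By Lemma 2.4, $(MC)$ holds as well. Thus all the statements (i)-(iv) of Theorem 3.7 are true for this space.

For general $Y$, the domain constructed in Proposition 3.5 from a critical net is complete and bounded, but need not be compact. We do not know whether this can be improved.

**Problem.** Let $Y$ be a nonseparable Banach space ordered by a closed convex cone $C$ that violates $(DC)$. Is there always a proper $C$-convex $C$-epi-closed function, with compact domain in some locally convex space, that is not star $C$-lower semicontinuous?

## References

[1] C.D. Aliprantis and O. Burkinshaw, *Positive operators*, Springer, Dordrecht, 2006.

[2] C.D. Aliprantis and R. Tourky, *Cones and duality*, American Mathematical Society, Providence, 2007.

[3] J. Arazy, *More on convergence in unitary matrix spaces*, Proc. Amer. Math. Soc. 83 (1981), pp. 44–48.

[4] J.M. Borwein, *Continuity and differentiability properties of convex operators*, Proc. London Math. Soc. (3) 44 (1982), pp. 420–444.

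[5] R.I. Boţ, S.-M. Grad, and G. Wanka, *A new constraint qualification for the formula of the subdifferential of composed convex functions in infinite dimensional spaces*, Math. Nachr. 281 (2008), pp. 1088–1107.

[6] R.I. Boţ, S.-M. Grad, and G. Wanka, *Generalized Moreau-Rockafellar results for composed convex functions*, Optimization 58 (2009), pp. 917–933.

[7] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and renormings in Banach spaces*, Longman, Harlow, 1993.

[8] A. Gissler and T. Hoheisel, *A note on the K-epigraph*, arXiv:2107.00117, 2021.

[9] L. Gillman and M. Jerison, *Rings of continuous functions*, Van Nostrand, Princeton, 1960.

[10] A.H. Hamel and C. Schrage, *Notes about extended real- and set-valued functions*, arXiv:1011.3179, 2010.

[11] T. Pennanen, *Graph-convex mappings and K-convex functions*, J. Convex Anal. 6 (1999), pp. 235–266.

[12] S.M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. 1 (1976), pp. 130–143.

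[13] H.H. Schaefer, *Topological vector spaces*, Springer, New York, 1971.

[14] C. Ursescu, *Multifunctions with convex closed graph*, Czechoslovak Math. J. 25 (1975), pp. 438–441.

[15] C. Zălinescu, *Convex analysis in general vector spaces*, World Scientific, River Edge, 2002.
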